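# Random Walks Help Learning Exactly When Circuits Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elbaz, Lee, Servedio and Wan showed that if one-way functions exist, then some concept class can be learned efficiently from a random walk on the hypercube but not from independent uniform examples. We replace the cryptographic assumption by a necessary and sufficient one. For learners with polynomial advice, the two models differ if and only if Boolean circuits are hard to learn, in the worst case, under the uniform distribution. The same assumption gives a stronger conclusion: for every constant $d$, walks of $d+1$ steps are more powerful than walks of $d$ steps, and they can learn a class that local membership queries confined to sets of diameter $d$ cannot even weakly learn. For learners without advice we obtain these separations from auxiliary-input one-way functions, and hence from $\mathrm{ZK}\neq\mathrm{BPP}$. We also show that no relativizing proof can remove the advice from the equivalence.

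## 1 Introduction

Correlations between examples can make learning easier. The general evidence for this comes from cryptography: a secret key is hidden so that nearby examples reveal it and independent examples do not. This leaves open whether the advantage depends on cryptography. Learning might conceivably be hard, with one-way functions failing to exist and correlations being of no use.

We rule out this possibility for learners with advice. If any class of small circuits is hard to learn from independent uniform examples, then so is one fixed class that is easy to learn from a random walk.

### 1.1 Background

Examples in Valiant's PAC model [21] are independent. Aldous and Vazirani [1] considered examples produced by a Markov chain, and Bartlett, Fischer and Höffgen [5] studied efficient learning from the random walk on $\{0,1\}^n$. In this Random Walk model, Bshouty *et al.* [8] learned DNF formulas in polynomial time, and Arpe and Mossel [3] learned juntas agnostically. Cornacchia, Mikulincer and Mossel [9] recently showed that gradient descent can also exploit such walks.

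Elbaz, Lee, Servedio and Wan [10] separated the Random Walk model from the uniform distribution model, assuming that one-way functions exist. Under the same assumption, Awasthi, Feldman and Kanade [4] gave separations for *$r$-local membership queries*, which must lie within Hamming distance $r$ of a random example. They also observed that radius $r+1$ is more powerful than radius $r$.

These separations use pseudorandom functions, which supply an efficient way to generate hard concepts. Hardness of learning says only that each algorithm fails on some concept, and that concept may itself be hard to find. Applebaum, Barak and Xiao [2] and Nanashima [16] study the gap between the two notions. Xiao [22] gave an oracle relative to which circuits are hard to learn although even auxiliary-input one-way functions do not exist. Closest in spirit to our approach are the results of Oliveira and Santhanam [17] and Pich [19], who use the min-max theorem to obtain non-uniform pseudorandom functions from hardness of learning.

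### 1.2 Our Results

All concept classes in this paper have polynomial-size circuits, and "learnable" means learnable in polynomial time. A learner *with advice* is non-uniform: it receives a string of polynomial length that does not depend on the target.

Our lower bounds hold against an oracle $EX_d$ that labels a uniformly random translate of any set of diameter at most $d$ chosen by the learner. The oracle $EX_0$ supplies ordinary uniform examples.

**Theorem 1.** *For every constant $d\ge0$ there is an explicit class $\mathcal G_d$ that is learnable without advice from independent $(d+1)$-step walks, and hence in the Random Walk model. Moreover, the following are equivalent.*

*(a) Boolean circuits are not learnable with advice under the uniform distribution.*

*(b) $\mathcal G_d$ is not even weakly learnable with advice from $EX_d$.*

*(c) Some class is learnable in the Random Walk model but is not learnable with advice under the uniform distribution.*

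The oracle $EX_d$ simulates $d$-step walks, and $EX_{2r}$ simulates $r$-local queries. So there are only two possibilities for learners with advice. If (a) fails, uniform examples suffice for every class. If (a) holds, walks of $0,1,2,\ldots$ steps form a strict hierarchy, and local queries of no constant radius can replace the random walk.

For learners without advice we prove a sufficient condition.

**Theorem 2.** *If auxiliary-input one-way functions exist, then no $\mathcal G_d$ is weakly learnable without advice from $EX_d$. In particular, this holds if $\mathrm{ZK}\ne\mathrm{BPP}$.*

The theorem of [10] follows by taking $d=0$ and an ordinary one-way function. Theorem 2 also gives the separation from worst-case assumptions, such as the assumption that Graph Isomorphism is not in BPP.

We do not obtain the equivalence of Theorem 1 for learners without advice. Our last result shows that doing so would require a non-relativizing argument, whereas our proof of Theorem 1 relativizes.

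**Theorem 3.** *There is an oracle relative to which, for learners without advice, circuits are not learnable under the uniform distribution, and yet every class learnable in the Random Walk model is learnable under the uniform distribution.*

Section 2 gives definitions. Section 3 introduces learning with hints, which takes the place of pseudorandomness in our argument. Section 4 constructs $\mathcal G_d$ and proves Theorems 1 and 2, and Section 5 proves Theorem 3.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\ldots,n\}$, and $v[a]$ for bit $a$ of a string $v$. The symbol $\log$ denotes the binary logarithm. The *error* of a hypothesis is always measured under the uniform distribution.

Let $\mathrm{Circ}_s$ be the set of fan-in two circuits with $s$ inputs and at most $s$ gates. We fix an efficient encoding in which every string $K\in\{0,1\}^{k^2}$ describes a circuit $F[K]\in\mathrm{Circ}_k$ and, for large $k$, every such circuit has a description.

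### 2.2 Learning Models

We consider four oracles for a target $f:\{0,1\}^n\to\{0,1\}$.

- $EX_U(f)$ returns $\langle w,f(w)\rangle$ for a fresh uniform $w$.
- $EX_{RW}(f)$ returns the next labelled point of a single walk. The walk starts at a uniform point and flips one uniformly chosen coordinate at each step.
- $EX_{RW}^t(f)$ returns the $t+1$ labelled points of a fresh walk of $t$ steps.
- $EX_d(f)$ takes an explicitly listed set $E\subseteq\{0,1\}^n$ with pairwise distances at most $d$. It draws a fresh uniform $w$ and returns $\langle w\oplus e,f(w\oplus e)\rangle$ for all $e\in E$.

To simulate $EX^d_{RW}$ with $EX_d$, let $E$ be the points of a random $d$-step walk from $0^n$. To simulate $r$-local queries with $EX_{2r}$, let $E$ be the ball of radius $r$, which has polynomial size for constant $r$.

**Definition 1.** *A class $\mathcal C=\bigcup_n\mathcal C_n$ is* learnable *from an oracle if some algorithm, given $n,\epsilon,\delta$ and the oracle for any $f\in\mathcal C_n$, runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ and with probability at least $1-\delta$ outputs a circuit of error at most $\epsilon$. It is* weakly learnable *if this can be done for $\delta=1/3$ and $\epsilon=1/2-1/p(n)$, for some polynomial $p$. A learner* with advice *also receives a string of polynomial length that depends only on $n$, $\lceil1/\epsilon\rceil$ and $\lceil1/\delta\rceil$.*

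We say that *circuits are learnable* if $\bigcup_s\mathrm{Circ}_s$ is learnable from $EX_U$. The next two facts are standard; the second is used in [8, 10].

**Fact 1.** *Suppose that for all large $s$, a $\mathrm{poly}(s)$-time algorithm learns every $c\in\mathrm{Circ}_s$ from $EX_U(c)$ to error $1/s$ with probability at least $2/3$. Then every class with polynomial-size circuits is learnable from $EX_U$. Advice is needed only if the given algorithm uses it.*

*Proof.* Take a large $s$ that is at least $n$, $4/\epsilon$ and the size bound of the class. Pad the examples to length $s$ with random bits, run the algorithm, and fix the extra inputs of its hypothesis at random. By Markov's inequality, the result has error at most $2/s\le\epsilon/2$ with probability at least $1/3$. Repeat $O(\log(2/\delta))$ times and select the best hypothesis on a fresh sample. ∎

**Fact 2.** *For constant $t$, a class learnable from $EX^t_{RW}$ is learnable from $EX_{RW}$.*

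*Proof.* A *lazy step* calls $EX_{RW}$ with probability $1/2$ and otherwise stays in place. This has the same distribution as replacing a random coordinate by a random bit. After $\lceil n\ln(n/\delta')\rceil$ lazy steps, every coordinate has been replaced except with probability $\delta'$. Whatever the past, the current point is then within statistical distance $\delta'$ of uniform, and $t$ ordinary steps simulate one call to $EX^t_{RW}$. To simulate $m$ calls within distance $\delta/2$, take $\delta'=\delta/(2m)$. ∎

### 2.3 Background from Cryptography

This subsection is needed only for Theorem 2. An *auxiliary-input one-way function* is a family $\{\psi_u\}_{u\in\{0,1\}^*}$ of functions on $\mathrm{poly}(|u|)$ bits, computable in polynomial time given $u$, with the following property. For every probabilistic polynomial-time (p.p.t.) algorithm and every polynomial $p$, there are infinitely many $u$ for which the algorithm, given $u$, inverts $\psi_u$ on the image of a random input with probability less than $1/p(|u|)$.

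Ostrovsky and Wigderson [18] showed that such a family exists if $\mathrm{ZK}\ne\mathrm{BPP}$, where ZK is the class of languages with zero-knowledge proofs. The constructions of [11, 13] give the following (see [2]).

**Fact 3.** *If auxiliary-input one-way functions exist, then there are functions $f_{u,r}:\{0,1\}^{|u|}\to\{0,1\}$, with seeds $r$ of length $\mathrm{poly}(|u|)$ and computable in polynomial time given $u,r$, such that the following holds. For every p.p.t. oracle algorithm $D$ and polynomial $p$, there are infinitely many $u$ with*
$$\Big|\Pr_r[D^{f_{u,r}}(u)=1]-\Pr_f[D^f(u)=1]\Big|<1/p(|u|),$$
*where $f$ is a truly random function.*

## 3 Learning with Hints

### 3.1 A first attempt

Given a hard concept $c$ with description $K$, consider the function $c(x)\oplus b\cdot K[i]$. A walk that flips $b$ reveals $K[i]$. But a reduction that has only examples of $c$ cannot produce examples of this function, since it does not know $K$. Elbaz *et al.* avoid this circularity with a chain of pseudorandom functions, each of which masks the seed of its predecessor. Their reduction samples the earlier seeds for itself.

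We keep the chain, but we cannot sample hard concepts for its links. We therefore allow arbitrary circuits as links. Section 4 shows that a learner for such chains can learn *some* link of every chain, given descriptions of the earlier links. Here we show that this weak guarantee is enough to learn all circuits, and we prepare the tool used to obtain it.

### 3.2 From hints to advice

**Definition 2.** *Let $B$ be a $\mathrm{poly}(s)$-time algorithm that receives a list of circuits in $\mathrm{Circ}_s$, called* hints, *and access to $EX_U(c)$. We say that $B$* learns $c$ from the list *if with probability at least $2/3$ it outputs a circuit of error at most $1/s$.*

*We call $B$ a* hinted learner *if there is an efficiently computable $Q=Q(s)\le\mathrm{poly}(s)$ such that, for all large $s$ and all $c_1,\ldots,c_Q\in\mathrm{Circ}_s$, there is an $a\in[Q]$ for which $B$ learns $c_a$ from $c_1,\ldots,c_{a-1}$.*

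The advice in the next lemma is a short list of hard instances, as in Ko's proof that P-selective sets have small circuits [14].

**Lemma 1.** *(i) If there is a hinted learner, with or without advice, then circuits are learnable with advice. (ii) If there is a hinted learner without advice, then auxiliary-input one-way functions do not exist.*

*Proof.* (i) Call a list *bad* if $B$ learns none of its entries from the preceding ones. The empty list is bad, and no list of length $Q$ is bad. Take a bad list of maximum length as additional advice. Appending any $c\in\mathrm{Circ}_s$ gives a list that is not bad, so $B$ learns $c$ from the advice. Now apply Fact 1.

(ii) We break any family as in Fact 3. Given $u$, choose $s=\mathrm{poly}(|u|)$ with $s\ge|u|$ so that each $f_{u,r}$, padded with dummy inputs, has a circuit in $\mathrm{Circ}_s$ that is efficiently computable from $u,r$.

The distinguisher picks a uniform $a\in[Q]$ and independent seeds $r_1,\ldots,r_{a-1}$. It runs $B$ with the corresponding circuits as hints, labelling examples with its own oracle. It accepts if the hypothesis is correct on at least three quarters of $s$ fresh examples.

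If the oracle is a truly random function, the test points are distinct and new except with probability $2^{-\Omega(|u|)}$. Their labels are then independent random bits, so the acceptance probability is $2^{-\Omega(|u|)}$.

If the oracle is $f_{u,r}$, regard $r$ as entry $a$ of a sequence of $Q$ independent seeds, chosen independently of $a$. Every such sequence has an index at which $B$ learns. The acceptance probability is therefore at least $(2/3-o(1))/Q$. This holds for every sufficiently long $u$, which contradicts Fact 3. ∎

### 3.3 From tests to hypotheses

For $c\in\mathrm{Circ}_s$, define
$$c^\oplus(x_1,\ldots,x_{s^2})=c(x_1)\oplus\cdots\oplus c(x_{s^2}).$$
Adding dummy inputs, we regard $c^\oplus$ as a member of $\mathrm{Circ}_k$ with $k=2s^3$. Uniform examples of $c^\oplus$ can be assembled from uniform examples of $c$.

A *test* is a randomized algorithm whose input consists of $m$ labelled points of $\{0,1\}^k$. Its *advantage on $c$* is its acceptance probability on independent uniform points labelled by $c^\oplus$, minus its acceptance probability when the labels are independent random bits.

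The following lemma combines known ideas: Yao's prediction argument [23] (see [20] for its use in learning) and Levin's proof of the XOR lemma [15, 12]. Boneh and Lipton [7] applied XOR amplification to uniform distribution learning. We include a proof to make clear that only random examples of $c$ are needed.

**Lemma 2.** *Let $m$ and $1/\Delta$ be polynomially bounded in $s$. There is a $\mathrm{poly}(s)$-time algorithm that, given $m$, $\Delta$, a $\mathrm{poly}(s)$-time test $D$ and access to $EX_U(c)$, has the following guarantee for large $s$. If $D$ has advantage at least $\Delta$ on $c\in\mathrm{Circ}_s$, then with probability at least $2/3$ the algorithm outputs a circuit of error at most $1/s$.*

*Proof.* Put $\gamma=\Delta/m$ and $\eta=1/(8s)$.

*Step 1: predicting $c^\oplus$.* Let $\pi_a$ be the acceptance probability of $D$ when the first $a$ labels are correct and the others are random. Choose a uniform $a\in[m]$, correctly labelled examples for the positions before $a$, randomly labelled examples for those after it, a bit $\beta$, and the coins of $D$. Define $P(x)=\beta$ if $D$ accepts with $\langle x,\beta\rangle$ in position $a$, and $P(x)=1-\beta$ otherwise. Fix the dummy inputs of $P$ at random.

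For a given $a$, the probability that $P(x)=c^\oplus(x)$, over uniform $x$ and all other choices, is $1/2+\pi_a-\pi_{a-1}$. From now on write Boolean values as $\pm1$. The correlation $\mathbb E_x[P(x)c^\oplus(x)]$ has expectation at least $2\gamma$ and is at most $1$. Hence it is at least $\gamma$ with probability at least $\gamma$. Suppose that this occurs.

*Step 2: predicting $c$.* We proceed in rounds $j=0,\ldots,s^2-1$. At the start of round $j$ we hold a circuit $P$ on $s^2-j$ blocks whose correlation with the product of the values of $c$ on those blocks is at least $\theta=\gamma(1+\eta)^j$. Define
$$\phi(x)=\mathbb E\Big[P(x,x_2,\ldots,x_{s^2-j})\prod_{l\ge2}c(x_l)\Big],$$
so that $\mathbb E[\phi c]\ge\theta$.

Draw $\mathrm{poly}(s)$ labelled tuples $(x_2,\ldots,x_{s^2-j})$, and let $\hat\phi(x)$ be the corresponding empirical average. By Hoeffding's inequality and a union bound over the $2^s$ points, we have $|\hat\phi-\phi|\le\eta\theta$ everywhere, except with probability $1/(4s^2)$.

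Call $x$ *large* if $|\hat\phi(x)|\ge(1+2\eta)\theta$. Search for a large point among $\mathrm{poly}(s)$ uniform points. If the large points have measure more than $\eta\theta$, the search fails with probability at most $1/(4s^2)$. With probability at least $1/2$, neither kind of failure occurs in any round, and we assume this.

If a large $x$ is found, fix the first block of $P$ to $x$ and multiply $P$ by the sign of $\hat\phi(x)$. The new correlation is at least $(1+\eta)\theta$, and the next round begins. This cannot happen in all $s^2$ rounds, because $\gamma(1+\eta)^{s^2}>1$ for large $s$.

If no large point is found, output $h=\mathrm{sign}(\hat\phi)$, and let $\epsilon_h$ be its error. Large points contribute at most $\eta\theta$ to $\mathbb E[\hat\phi c]$, and points where $h$ is wrong contribute at most zero. Thus
$$(1-\eta)\theta\le\mathbb E[\hat\phi c]\le\eta\theta+(1-\epsilon_h)(1+2\eta)\theta,$$
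which gives $\epsilon_h\le4\eta=1/(2s)$.

*Step 3: repetition.* Steps 1 and 2 succeed with probability at least $\gamma/2$. Run them $\lceil6/\gamma\rceil$ times. Use a fresh sample to estimate all the resulting errors to within $1/(4s)$, with probability at least $0.9$, and output the best hypothesis. Its error is at most $1/s$ with probability at least $0.9-e^{-3}>2/3$. ∎

## 4 A Full Separation

We now construct a class for which any weak learner yields a hinted learner. As in [10], the cube is divided into levels of geometrically decreasing measure, and each level hides the description of the preceding one.

There is a further difficulty when $d>0$. One call to $EX_d$ asks for labels at several related points, while our reduction has only independent examples. We therefore color the cube so that these points receive different colors, and we use a separate circuit for each color. The coloring comes from a linear code. Codes were used to neutralize local queries in [4, 6].

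### 4.1 The Concept Class $\mathcal G_d$

Fix $d$. An input is a tuple $w=(z,i,x,b,y)$ with $z,i,x\in\{0,1\}^k$, $b\in\{0,1\}^{d+1}$ and $y\in\{0,1\}^\lambda$, where
$$\mu=\lceil\log 3k\rceil,\qquad\lambda=d(d+1)(\mu+1).$$
Its length is $n=3k+d+1+\lambda=O(k)$.

Write $v=(z,i,x)$, and fix distinct elements $\xi_1,\ldots,\xi_{3k}$ of $GF(2^\mu)$. Let $H(v,b)$ be the string of $d(\mu+1)$ bits that lists
$$\sum_{a=1}^{3k}v[a]\,\xi_a^{\,l}\quad(0\le l<d)\qquad\text{and}\qquad b[1]\oplus b[l]\quad(2\le l\le d+1),$$
with $0^0=1$. The *color* $\chi(w)\in\{0,1\}^\lambda$ is the XOR of $y$ with the concatenation of $d+1$ copies of $H(v,b)$. There are $M=2^\lambda=\mathrm{poly}(k)$ colors. When $d=0$, the string $y$ is empty and there is just one color.

**Fact 4.** *(i) Distinct points at distance at most $d$ have different colors. (ii) Complementing all of $b$ preserves the color. (iii) For each $(z,i,x,b)$, each color is attained by exactly one $y$.*

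*Proof.* Parts (ii) and (iii) are immediate. Since $\chi$ is linear over $GF(2)$, for (i) it suffices to show that a vector $(v,b,y)$ of weight at most $d$ and color zero is the zero vector.

If $H(v,b)\ne0$, then $y$ has weight at least $d+1$. So $H(v,b)=0$ and $y=0$. The $d+1$ bits of $b$ are then equal, so $b=0$. Finally, any $d$ columns of the Vandermonde matrix $(\xi_a^l)$ are linearly independent, so $v=0$. ∎

The *level* of $w$ is the position $\alpha(z)$ of the first $1$ in $z$, with $\alpha(0^k)=k$. Level $j$ has measure at least $2^{-j}$, and the levels above $j$ have total measure at most $2^{-j}$. The *cell* $(j,\sigma)$ is the set of points of level $j$ and color $\sigma$.

A *key* $K$ assigns an arbitrary string $K_{j,\sigma}\in\{0,1\}^{k^2}$ to each cell. Let $K_j$ be the concatenation of the strings of level $j$. Its length is $L=Mk^2$. Set $K_0=0^L$. Reading $i$ as an integer, put $\iota(i)=1+(i\bmod L)$. Define
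$$g_K(w)=F[K_{\alpha(z),\chi(w)}](x)\ \oplus\ b[1]\cdot K_{\alpha(z)-1}[\iota(i)].\tag{1}$$

The class $\mathcal G_d$ consists of all the functions $g_K$, for all $k$ large enough that $L\le2^k$. These functions have polynomial-size circuits. Since $L\le 2^k$, each value of $\iota$ has probability at least $1/(2L)$.

### 4.2 Algorithms with Diameter $d$ Cannot Learn $\mathcal G_d$

**Lemma 3.** *If $\mathcal G_d$ is weakly learnable from $EX_d$, then there is a hinted learner. It uses advice only if the weak learner does.*

*Proof.* Let $A$ be a weak learner with error $1/2-1/p(n)$. We clock $A$ so that it halts in polynomial time whatever answers it receives.

Let $W$ be the algorithm that runs $A$, tests the hypothesis on $\lceil 8p(n)^2\rceil$ fresh examples obtained with $E=\{0^n\}$, and accepts if the fraction of correct predictions is at least $1/2+1/(2p(n))$. By Hoeffding's inequality, $W$ accepts every $g_K$ with probability at least $\frac23(1-e^{-4})>0.65$. If all labels are independent random bits, it accepts with probability at most $e^{-4}<0.02$.

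Given $s$, put $k=2s^3$. Let $m=\mathrm{poly}(s)$ bound both the number of calls made by $W$ and the size of each set $E$. Put
$$\ell=\lceil\log(10m^2)\rceil,\qquad Q=\ell M.$$
For large $s$ we have $\ell\le k$. List the cells of levels $1,\ldots,\ell$ as $X_1,\ldots,X_Q$, in order of nondecreasing level.

*The hybrids.* Fix any $c_1,\ldots,c_Q\in\mathrm{Circ}_s$. Let $K$ assign the description of $c_a^\oplus$ to $X_a$, and the zero string to every other cell. For $0\le a\le Q$, let $\mathcal H_a$ be the oracle that draws points as $EX_d$ does, labels those in $X_1\cup\cdots\cup X_a$ by $g_K$, and gives every other point a fresh random label each time it occurs. Let $p_a$ be the probability that $W$ accepts with $\mathcal H_a$.

We have $p_0<0.02$. The oracles $\mathcal H_Q$ and $EX_d(g_K)$ agree until a point of level greater than $\ell$ occurs. Each returned point is uniform given the earlier calls, so this happens with probability at most $m^22^{-\ell}\le0.1$. Hence $p_Q>0.55$, and
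$$p_a-p_{a-1}\ge\frac1{2Q}\quad\text{for some }a\in[Q].\tag{2}$$

*The tests.* For each $a$ we construct, from $c_1,\ldots,c_{a-1}$ alone, a test $D_a$ whose advantage on $c_a$ is exactly $p_a-p_{a-1}$. Let $X_a$ be the cell $(j,\sigma)$. By the ordering of the cells, the hints determine $K_0,\ldots,K_{j-1}$. By (1), they also determine $g_K$ on $X_1\cup\cdots\cup X_{a-1}$.

On input $\langle x_1,\beta_1\rangle,\ldots,\langle x_m,\beta_m\rangle$, the test runs $W$ and returns its decision. Suppose that call number $\tau$ specifies the set $E$. By Fact 4(i), the translates $X_a\oplus e$ for $e\in E$ are pairwise disjoint. The test draws a uniform $w'$ and proceeds as follows.

- If $w'$ lies in none of these translates, it sets $w=w'$.
- Otherwise $w'\oplus e=(z,i,x,b,y)\in X_a$ for a unique $e\in E$. The test replaces $x$ by $x_\tau$, and replaces $y$ by the unique string that restores the color $\sigma$. Call the resulting point $w^*$. The test sets $w=w^*\oplus e$ and gives $w^*$ the label $\beta_\tau\oplus b[1]\cdot K_{j-1}[\iota(i)]$.

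It then returns the points $w\oplus E$. By disjointness, all of them other than $w^*$ lie outside $X_a$, and the test labels these as $\mathcal H_{a-1}$ would.

By Fact 4(iii), the points of $X_a$ correspond bijectively to the tuples $(z,i,x,b)$ with $\alpha(z)=j$. Resampling $x$ therefore preserves the uniform distribution on each translate $X_a\oplus e$. It follows that $w$ is uniform and independent of the earlier calls.

If $\beta_\tau=c_a^\oplus(x_\tau)$ for all $\tau$, then $w^*$ receives the label $g_K(w^*)$, and the test simulates $\mathcal H_a$ exactly. If the $\beta_\tau$ are random, then $w^*$ receives a fresh random label, and the test simulates $\mathcal H_{a-1}$ exactly. So $D_a$ has the claimed advantage.

*The learner.* Given $a-1$ hints, construct $D_a$ and run the algorithm of Lemma 2 with $\Delta=1/(2Q)$. By (2), this is a hinted learner. ∎

For $d=0$ we have $Q=O(\log s)$. Thus the advice introduced by Lemma 1 consists of only logarithmically many circuits of size $s$.

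### 4.3 Random Walk Algorithms Can Learn $\mathcal G_d$

**Lemma 4.** *The class $\mathcal G_d$ is learnable without advice from $EX_{RW}^{d+1}$ in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

*Proof.* Suppose that a walk starts at a point $(z,i,x,b,y)$ of level $j+1$ and flips the $d+1$ bits of $b$ in order. By Fact 4(ii), its endpoints lie in the same cell. They also share $i$ and $x$, so by (1) the XOR of their labels is $K_j[\iota(i)]$.

Let $J=\lceil\log(1/\epsilon)\rceil$, and suppose first that $J<k$. One walk reveals any specified bit of $K_1,\ldots,K_J$ with probability at least
$$2^{-(J+1)}\cdot\frac1{2L}\cdot n^{-(d+1)}\ \ge\ \rho:=\frac{\epsilon}{8Ln^{d+1}}.$$
After $\lceil\rho^{-1}\ln(kL/\delta)\rceil$ walks, all these bits are known with probability at least $1-\delta$. The learner outputs a circuit that computes (1) on levels $1,\ldots,J$ and is zero elsewhere. Its error is at most $2^{-J}\le\epsilon$.

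If $J\ge k$, then $2^n=\mathrm{poly}(1/\epsilon)$. In this case the starting points of $\lceil 2^n\ln(2^n/\delta)\rceil$ walks supply the whole truth table with probability at least $1-\delta$. ∎

*Proof of Theorem 1.* Lemma 4 and Fact 2 give the learning algorithms. Lemmas 3 and 1(i) show that (a) implies (b). Since $EX_d$ simulates $EX_U$, the class $\mathcal G_d$ shows that (b) implies (c). If (a) fails, then by Fact 1 every class is learnable with advice from $EX_U$, so (c) fails. ∎

*Proof of Theorem 2.* Combine Lemmas 3 and 1(ii). The last assertion follows from [18]. ∎

## 5 A Barrier to Removing the Advice

We now prove Theorem 3. The oracle will protect a random function by a password. It will use the password on a learner's behalf only if a specified Random Walk algorithm would have been able to use it.

In this section the size of an oracle circuit is the length of its description, so a circuit of size $T$ makes queries of length at most $T$. Oracle answers are strings no longer than the query. Requesting one bit at a time gives an equivalent Boolean oracle.

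### 5.1 The Oracle

We build the oracle $O$ in stages, indexed by $N_1=2$ and $N_{a+1}=2^{N_a}$. Queries of stage $N$ begin with $1^N0$, and malformed queries receive the answer $0$.

At stage $N$ we will choose a function $R_N:\{0,1\}^N\to\{0,1\}$ and a password $u_N\in\{0,1\}^N$. Given $R_N$, we first define an oracle $O_\kappa$ for every $\kappa\in\{0,1\}^N\cup\{\bot\}$, and a *list* $\Lambda(q)\subseteq\{0,1\}^N$ for every query $q$. A computation *hits* $u$ if it makes a query whose list contains $u$.

Each $O_\kappa$ agrees with $O$ on earlier stages and answers $0$ on later stages. Lists are empty unless specified below. There are three types of query at stage $N$, which we define by induction on their length.

1. If $q=(\mathsf{lookup},u,x)$ with $u,x\in\{0,1\}^N$, then $\Lambda(q)=\{u\}$. The answer $O_\kappa(q)$ is $R_N(x)$ if $\kappa=u$, and $0$ otherwise.

2. If $q=(\mathsf{locked},q')$, then $O_\kappa(q)=O_\bot(q')$.

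3. Let $q=(\mathsf{fit},Z,S,1^T)$, where $Z$ is a randomized oracle program cut off after $T$ steps, $S$ is a labelled sample, and $|q|\ge T^3$. Consider the functions $C^{O_{\kappa'}}$, over all $\kappa'$ and all circuits $C$ of size at most $T$. Let $g$ be the first one consistent with $S$, or the zero function if there is none.

   The list $\Lambda(q)$ consists of the strings that $Z$ hits with probability at least $1/T$ when it is run with $EX_{RW}(g)$ and $O_\bot$.

   Put $\kappa^*=\kappa$ if $\kappa\in\Lambda(q)$, and $\kappa^*=\bot$ otherwise. The answer $O_\kappa(q)$ states which case holds, and gives the first circuit $C$ of size at most $T$ for which $C^{O_{\kappa^*}}$ makes the fewest mistakes on $S$.

Each definition refers only to shorter queries. The final oracle $O$ answers the queries of stage $N$ as $O_{u_N}$ does.

**Fact 5.** *The lists do not depend on $u_N$, and $|\Lambda(q)|\le|q|$. We have $O_\kappa(q)=O_\bot(q)$ unless $\kappa\in\Lambda(q)$. The oracle $O_\bot$ depends on neither $R_N$ nor $u_N$.*

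*Proof.* We use induction on the query length. For a query of type 3, one run of $Z$ makes at most $T$ queries of length at most $T$, and so hits at most $T^2$ strings. Hence at most $T^3\le|q|$ strings are hit with probability at least $1/T$. The other assertions follow directly from the definitions, since $\bot$ belongs to no list. ∎

### 5.2 Circuits Are Hard but Random Walks Do Not Help

**Lemma 5.** *The pairs $(R_N,u_N)$ can be chosen so that, relative to $O$, circuits are not learnable without advice.*

*Proof.* The function $R_N$ is computed by a single lookup with $u_N$ hardwired. By Fact 1, which relativizes, it suffices to make the class $\{R_N\}$ unlearnable for $\epsilon=\delta=1/10$.

Enumerate the polynomially clocked learners, and assign each its own sufficiently late stage $N$. Fix the earlier stages, and choose $R_N$ and $u_N$ uniformly. Consider the experiment that runs the learner with $EX_U(R_N)$ and then evaluates its hypothesis at a fresh uniform point. It takes $\mathrm{poly}(N)$ time and cannot reach later stages.

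If the experiment uses $O_\bot$, then by Fact 5 its prediction is correct with probability at most $1/2+\mathrm{poly}(N)2^{-N}$. This run and its lists are independent of $u_N$, so it hits $u_N$ with probability at most $\mathrm{poly}(N)2^{-N}$. Without a hit, the run with $O_{u_N}$ is identical.

Thus for some choice of $(R_N,u_N)$ the prediction with $O_{u_N}$ is correct with probability less than $0.6$. A successful learner would achieve at least $0.81$. We fix this choice, and make arbitrary choices at unassigned stages. ∎

**Lemma 6.** *Relative to $O$, every class learnable without advice from $EX_{RW}$ is learnable without advice from $EX_U$.*

*Proof.* Let $f$ be the target. Let $Z$ run the Random Walk learner with error parameter $\epsilon/4$ and failure probability $1/3$, and then evaluate the hypothesis at one uniform point. Choose $T=\mathrm{poly}(n,1/\epsilon)$ with $T\ge100/\epsilon$ to bound the running time of $Z$ and the sizes of the target and the hypothesis. Let $N$ be the largest stage index that is at most $T$, and write $u=u_N$. On queries of length at most $T$ we have $O=O_u$.

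The new learner draws a uniform sample $S$ of size $\Theta(T^5)$ and makes the stage-$N$ query $q=(\mathsf{fit},Z,S,1^T)$. There are at most $2^{2T+2}$ functions $C^{O_\kappa}$ with $C$ of size at most $T$. With probability at least $0.9$, each of them has empirical error within $T^{-2}$ of its true error. Assume this. Since $f$ is one of these functions, the function $g$ in the definition of $\Lambda(q)$ is consistent with $S$ and has error at most $T^{-2}$.

If $u\in\Lambda(q)$, the returned circuit $C^{O_u}=C^O$ is consistent with $S$, and its error is at most $T^{-2}$.

Suppose that $u\notin\Lambda(q)$. With $EX_{RW}(g)$ and $O_\bot$, the program $Z$ hits $u$ with probability less than $1/T$. Each of the at most $T$ points of its walk is uniform, so replacing $g$ by $f$ changes the run with probability at most $1/T$. Replacing $O_\bot$ by $O_u$ then changes nothing before the first hit. Hence the run of $Z$ with $EX_{RW}(f)$ and $O_u$ hits $u$ with probability less than $2/T$.

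With probability at least $2/3$, that run produces a hypothesis $h$ for which $h^{O_u}$ has error at most $\epsilon/4$. For at least one such $h$, evaluation at a uniform point hits $u$ with probability at most $3/T$. By Fact 5, $h^{O_\bot}$ has error at most $\epsilon/4+3/T$. The returned circuit minimizes the empirical error, so $C^{O_\bot}$ has error at most
$$\epsilon/4+3/T+2/T^2\le\epsilon/2.$$
The learner turns it into a circuit with oracle $O$ by replacing each query $q'$ with the stage-$N$ query $(\mathsf{locked},q')$.

In both cases the error is at most $\epsilon/2$. Repetition and testing raise the confidence to $1-\delta$ with error at most $\epsilon$. ∎

Lemmas 5 and 6 prove Theorem 3.
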